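# An Adaptive Algorithm for Learning the Best Keyword Set at a Rate Independent of the Number of Keywords

Claude

*Autonomous unpublished manuscript*

**Abstract**

An advertiser with a daily budget must choose among $N$ keywords whose clickthru rates are unknown. Rusmevichientong and Williamson obtained a convergence rate independent of $N$ by using only prefixes of the bang-per-buck order, at the price of a permanent bias. We show that neither the bias nor the knapsack structure is needed. Suppose that the market offers $\Lambda$ clicks per period in expectation, that we observe the first $k$ clicks on the selected keywords, and that one click changes a known payoff function by at most $\Delta$. We give an algorithm whose regret over $T$ periods, against the best of all $2^N$ keyword sets, is $\tilde O\big(\Delta\Lambda\sqrt{(1+\Lambda/k)T}\big)$. The bound does not depend on $N$, even logarithmically, and it is optimal in all four parameters up to logarithmic factors. In the daily budget model it gives convergence to the exact optimum at the optimal rate $\tilde O(T^{-1/2})$, for arbitrary costs. We also extend the result to unknown expected profits.

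## 1 Introduction

A user of a search-based advertising service selects a set of keywords each day and pays for clicks until her budget is spent. Most available keywords are so rare that she will never see a click on them, yet together they may carry much of the traffic. A useful algorithm must therefore make good decisions about keywords for which it has no data.

Rusmevichientong and Williamson [18] formulated this problem and asked for a convergence rate independent of the number of keywords $N$. Their algorithm selects a prefix of the keywords sorted by profit-to-cost ratio. It converges to a guaranteed fraction of the optimal profit, and this fraction is close to one when clicks are cheap, no keyword is popular, and daily traffic is concentrated. They presented the bias as the price of independence from $N$. This leaves a basic question open: can the *best* keyword set be learned at a rate independent of $N$?

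There are reasons to expect a negative answer. The profit is neither monotone nor concave in the selected traffic, and the best set need not resemble a prefix. The family of all sets has VC dimension $N$, so empirical profits do not converge uniformly at a rate independent of $N$. Moreover, we get data only on keywords that we select, and only while the budget lasts.

We show that the answer is positive, for a reason unrelated to knapsacks. We obtain three results.

1) **Arbitrary payoffs.** For every known payoff on which a single click has bounded influence, regret $\tilde O(\sqrt T)$ against the best set is attainable with no dependence on $N$ (Theorem 1). What matters is the total volume of clicks. This covers the model of [18] without its assumptions on costs, popularity and concentration, provided that the traffic has finite variance (Corollary 1).

2) **Lower bounds.** Up to logarithmic factors, Theorem 1 gives the minimax regret. Even in the daily budget model, both the factor $\sqrt T$ and a polynomial dependence on the volume are necessary (Theorem 2).

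3) **Unknown profits.** Under the linear profit model of [18], the regret remains $\tilde O(\sqrt T)$ and independent of $N$. No gap between profit-to-cost ratios is required (Theorem 3).

Our bound should be compared with those for combinatorial semi-bandits [5, 13], bandits with knapsacks [4], and monotone stochastic optimization [2, 11], which grow polynomially with the number of arms. Known ways to remove this dependence use additional structure. Wen, Kveton and Ashkan [20] assume that the unknown parameters follow a linear model. Chen, Wang and Zhou [6] obtain regret $O(\sqrt T)$ for the multinomial logit model, where a prefix is exactly optimal. Their bound is also free of the volume, so ours does not contain it. Fractional prefixes are optimal in the fluid version of our problem [16]. With uncensored samples from a product distribution, Guo et al. [10] give bounds that are linear in the support size in general, and support-free under strong monotonicity. We assume no model for the clickthru rates, no monotonicity, and no form for the optimal set.

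Our algorithm has two parts. The first solves the problem on the observed keywords and extends the solution to the unobserved ones. This general plan comes from sampling algorithms for dense graph and constraint satisfaction problems [3, 9, 15, 19]. In our extension, each keyword runs its own experts algorithm [8] on the gradient of the payoff, averaged along the segment that leads to the empirical solution. The analysis uses Maurey's sparsification [17], chaining, and offset inequalities in the spirit of [14].

The sampling algorithms just cited get their samples for free. Here samples cost profit, and exploring before committing gives only regret $T^{2/3}$, even with optimal sample complexity. The second part of our algorithm therefore builds lists of profitable sets that jointly cover almost all the traffic of an optimal set, and collects data through those lists. It borrows the idea of low-regret covering from contextual bandits [7], whose bounds involve the logarithm of the number of policies, which is of order $N$ here. It also uses the fact that a pessimistic learner needs data on only one optimal policy [12].

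Section 2 describes the model. Section 3 presents the algorithm and the lower bounds, and Section 4 treats unknown profits. All proofs are in the appendix.

## 2 Model Description and Problem Statement

Periods are independent. In each period $S$ queries arrive, where $S$ has a known distribution with mean $\mu>0$ and $\chi=E[S^2]/\mu^2<\infty$. Independently of $S$ and of the other queries, a query matches keyword $i\in\{1,\dots,N\}$ with known probability $\lambda_i$, where $\sum_i\lambda_i\le1$. A query that matches $i$ carries a *click bit*, which equals 1 with unknown probability $p_i$. The *rate* of keyword $i$ is $\nu_i=\mu\lambda_ip_i$.

Before each period we select a set $A$ of keywords. The *word* of the period lists, in order of arrival, the keywords of the queries that match $A$ and have click bit 1. Our payoff is $f(\text{word})$ for a known function $f$.

**Assumption 1**

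(a) Deleting one letter from a word changes $f$ by at most $\Delta$.

(b) For a known $k\in\{1,2,\dots,\infty\}$, we observe the queries that match $A$, in order and with their click bits, up to and including the $k^{th}$ click or until the period ends.

(c) We know a number $\Lambda\ge1$ with $\sum_i\nu_i\le\Lambda$.

Part (a) holds for every payoff with values in $[0,\Delta]$, and part (c) always holds with $\Lambda=\max\{1,\mu\}$. We set $W=1+\Lambda/k$.

For a vector $z\ge0$ with $\sum_iz_i\le\mu$, let $U(z)$ be the expected payoff when each of the $S$ queries independently contributes the letter $i$ with probability $z_i/\mu$, and otherwise contributes nothing. Selecting $A$ earns $U(A):=U(\nu\mathbf 1_A)$. Fix an optimal set $A^*$, and let $Z^*=U(A^*)$ and $\mathrm{gap}(A)=Z^*-U(A)$. The *regret* of a non-anticipatory policy $(A_1,\dots,A_T)$ is $E\sum_{t\le T}\mathrm{gap}(A_t)$.

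We write $z(A)=\sum_{i\in A}z_i$ and $\langle z,h\rangle=\sum_iz_ih(i)$. A *list* $\mathcal A$ is a finite sequence of keyword sets. Its union is $\cup\mathcal A$, and $\mathrm{gap}(\mathcal A)$ is the sum of the gaps of its members. The letter $C$ denotes absolute constants.

### 2.1 The Daily Budget Model

In the model of [18], each period starts with a balance of 1. A click on keyword $i$ costs $c_i\in(0,1]$ and has expected profit $\pi_i\ge0$. The ad for $i$ is shown only when the balance is at least $c_i$. Thus $f$ scans the word, accepts each letter that it can still afford, and adds up the accepted profits. Let $k=\lfloor1/\max_ic_i\rfloor$, and let $L$ be a known upper bound on $\max_i\pi_i/c_i$.

**Lemma 1** *The daily budget model satisfies Assumption 1(a) and (b) with this $k$ and $\Delta=2L/k$.*

## 3 Unknown Clickthru Probabilities with a Known Payoff

In describing the algorithm we scale $f$ so that $\Delta=1$. The parameters are
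$$\tau=\big\lceil\sqrt{T/W}/\chi\big\rceil,\quad P=\lceil\log_{4/3}\tau\rceil,\quad J=60+2P,\quad\kappa=130J,\quad K=8J^2\kappa .$$
Let $b_0$ be the largest power of $1/2$ not exceeding $1/K$. For $0\le\ell\le P$, let $b_\ell=2^{-\ell}b_0$ and $n_\ell=\tau/b_\ell$. Then $2^{-J}\le b_\ell\le1/K$. We also put $G=J+\ln(\chi\Lambda)$.

The algorithm maintains a partition of the keywords into *levels* $Y_0,\dots,Y_P$, together with lists $\mathcal D_\ell$ such that $Y_\ell\subseteq\cup\mathcal D_\ell$. Whenever it needs data, it collects about $n_\ell$ periods' worth on level $\ell$ by playing the sets of $\mathcal D_\ell$. The *uncertainty* of a set is
$$\beta(A)=\sum_\ell b_\ell\,\nu(A\cap Y_\ell).$$

### 3.1 Two Building Blocks

A *draw* from a set $Y$ with $\lambda(Y)>0$ equals $i\in Y$ with probability $\lambda_ip_i/\lambda(Y)$, and is blank otherwise. The first lemma shows how to obtain exact draws despite the censoring.

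**Lemma 2** *Let $Y\subseteq\cup\mathcal D$ and $n\ge1$. Suppose that we request a random number of independent draws from $Y$, where the number is chosen in advance and has mean at most $n\mu\lambda(Y)$. The request can be served by playing each set of $\mathcal D$ for at most $24\chi Wn$ periods in expectation.*

The second lemma gives the rule by which one keyword decides which of $M$ sets to join.

**Lemma 3** *Let $M\ge1$, $0<b\le1/2$ and $R\in[0,1]$. There is a rule that maps $r_1,\dots,r_{s-1}\in[-2,1]^M$ to a distribution $Q_s$ on subsets of $\{1,\dots,M\}$ such that, for every sequence $r_1,\dots,r_n$,*
$$\sum_{s=1}^nE_{I\sim Q_s}\Big[\sum_{j\in I}(r_{s,j}+8b)+R\mathbf 1(I\ne\emptyset)\Big]\ge\max_I\sum_{s=1}^n\Big[\sum_{j\in I}r_{s,j}+R\mathbf 1(I\ne\emptyset)\Big]-\frac{2M}b .$$

### 3.2 From Observed to Unobserved Keywords

Let $R$ assign to each keyword a reward $R(i)\in[0,1]$ for being covered. For a list $\mathcal A$ and an integer $a\ge0$, define
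$$\mathrm{Val}_a(\mathcal A)=\sum_{A\in\mathcal A}\big[U(A)-a\kappa\beta(A)\big]+\sum_{i\in\cup\mathcal A}\nu_iR(i).$$
The procedure in Figure 1 approximately maximizes this unknown objective.

---

**TRANSFER$(M,a,R)$**

INITIALIZATION: Set $A_1=\dots=A_M=\emptyset$. Ignore every level with $n_\ell\mu\lambda(Y_\ell)<1$, treating its queries as matching nothing.

DESCRIPTION:

1) *Estimate.* From each level $\ell$, take $m_\ell=\lceil n_\ell\mu\lambda(Y_\ell)\rceil$ draws, each of weight $w_\ell=\mu\lambda(Y_\ell)/m_\ell\le1/n_\ell$. Let $\hat\nu_i$ be the total weight of the draws equal to $i$.

2) *Plan.* Let $\widehat{\mathrm{Val}}$ denote $\mathrm{Val}$ computed with $\hat\nu$ in place of $\nu$. Find a list $\sigma=(\sigma_1,\dots,\sigma_M)$ of sets of observed keywords that maximizes $\widehat{\mathrm{Val}}_{a+1}$.

3) *Extend.* Process the levels in decreasing order. At level $\ell$, give each $i\in Y_\ell$ its own copy of the rule of Lemma 3, with parameters $M$, $b_\ell$ and $R(i)$. For $s=1,\dots,n_\ell$:

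   (a) Each $i\in Y_\ell$ independently samples $I_s(i)$ from its rule. Let $A_{s,j}=\{i\in Y_\ell:j\in I_s(i)\}$.

   (b) Sample $S^*$ with $\Pr\{S^*=x\}=x\Pr\{S=x\}/\mu$, and $\theta$ uniform on $[0,1]$. Among $S^*$ positions, mark a uniformly random one as the *hole*. Independently give each other position the level $\ell'$ with probability $\lambda(Y_{\ell'})$, and no level otherwise.

   (c) A position is *fresh* if its level exceeds $\ell$, and independently with probability $\theta$ if its level equals $\ell$. A fresh position receives a new draw from its level. Every other position with a level receives a uniformly random Step 1 draw of that level. Let $H_s$ be the set of keywords in fresh positions.

   (d) For each $j$, keep the keywords in fresh positions that lie in $A_j\cup A_{s,j}$, and those in other positions that lie in $\sigma_j$. Let $u$ and $v$ be the resulting words before and after the hole. For $i\in Y_\ell$, set
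   $$g_{s,j}(i)=\begin{cases}f(uiv)-f(uv),&i\notin H_s,\\ +1,&i\in H_s\cap\sigma_j,\\ -1,&i\in H_s\setminus\sigma_j.\end{cases}$$
   Give the rule of keyword $i$ the vector with entries $r_{s,j}=g_{s,j}(i)-(a\kappa+8)b_\ell$.

   After these $n_\ell$ steps, choose one $s$ uniformly at random and add $A_{s,j}$ to $A_j$ for every $j$.

OUTPUT: The list $(A_1,\dots,A_M)$.

*Figure 1: The TRANSFER procedure.*

---

The levels and freshness of all positions can be generated in advance. Hence all draws from $Y_\ell$ can be requested at once and served through $\mathcal D_\ell$. Their expected number is at most $m_\ell+2n_\ell\chi\mu\lambda(Y_\ell)\le4\chi n_\ell\mu\lambda(Y_\ell)$. By Lemma 2, the expected regret of a call, given the past, is at most
$$96\chi^2W\sum_\ell n_\ell\,\mathrm{gap}(\mathcal D_\ell).\tag{1}$$

**Lemma 4** *For a sufficiently large absolute constant $C_0\ge1$, let $\epsilon=C_0\chi\Lambda G^4/\tau$. Let $0\le a<J$, and let $\mathcal B$ be any list of $M$ sets that is fixed before the call. Given the past, the output $\mathcal A$ of* TRANSFER$(M,a,R)$ *satisfies*
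$$E[\mathrm{Val}_a(\mathcal A)]\ge\mathrm{Val}_{a+1}(\mathcal B)-M\epsilon .$$

Poorly sampled keywords therefore hurt us only to the extent that the comparison list uses them.

### 3.3 An Adaptive Algorithm Without Bias

The algorithm in Figure 2 promotes a keyword once it has been included in a profitable set.

---

**COVER AND PROMOTE**

INITIALIZATION: Put all keywords in $Y_0$, and let $\mathcal D_0$ consist of the set of all keywords. All other levels and lists are empty.

DESCRIPTION: For each phase $r=0,\dots,P-1$:

1) For each level $\ell\le r$, set $X_\ell=Y_\ell$ and repeat the following round $3J$ times.

   For every $a\in\{0,\dots,J-1\}$ and every $M\in\{1,2,4,\dots\}$ with $M\le Kb_\ell(4/3)^r$, call TRANSFER$(M,a,Kb_\ell\mathbf 1_{X_\ell})$. Then append all returned sets to $\mathcal D_{\ell+1}$ and remove their union from $X_\ell$.

2) Simultaneously for all $\ell\le r$, move $Y_\ell\setminus X_\ell$ to level $\ell+1$.

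OUTPUT: Call TRANSFER$(1,0,0)$ and play the returned set from then on. Stop as soon as $T$ periods have been played.

*Figure 2: The COVER AND PROMOTE algorithm.*

---

**Theorem 1** *Under Assumption 1, for every $N$ and $T$, the regret of* COVER AND PROMOTE *is at most*
$$C\chi^2\,\Delta\Lambda\sqrt{(1+\Lambda/k)\,T}\;\log^{19}(2\chi\Lambda T).$$

Lemma 1 and the inequality $\Lambda/k\le W$ give the following consequence.

**Corollary 1** *In the daily budget model, with arbitrary costs, profits and clickthru rates, the regret is at most*
$$\mathcal R_T:=C\chi^2LW^{3/2}\sqrt T\,\log^{19}(2\chi\Lambda T).$$

### 3.4 Discussion of Theorem 1 and Corollary 1

**Bias and convergence rate.** The guarantee in [18] tends to $\rho\,(1-k^{-(1+2\alpha)/3}-3k^{-(1-\alpha)/3})Z^*$. Here $\rho=E[\min\{S,\mu\}]/\mu$, and the leading keywords must satisfy $\mu\lambda_i\le k^\alpha$. Under Corollary 1 the average profit tends to $Z^*$ itself. When costs are comparable, $\Lambda/k$ is roughly the number of daily budgets needed to buy the whole market. It is about 4.5 in the main experiment of [18], where $N=50{,}000$.

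**Dependence on the horizon and the volume.** Neither can be removed.

**Theorem 2** *There is an absolute constant $c>0$ for which the following hold, with Poisson traffic and $\chi\le2$.*

*(a) For all $\Lambda\ge2$, $\Delta$, $k$ and $T$, there is an instance of Assumption 1 in which every policy has regret at least $c\,\Delta\Lambda\min\{T,\sqrt{(1+\Lambda/k)T}\}$ for some clickthru rates.*

*(b) For all $\Lambda\ge11$ and $T$, there is an instance of the daily budget model with $L=k=1$ in which every policy has regret at least $c\min\{T,\sqrt{\Lambda T}\}$ for some clickthru rates.*

The regret never exceeds $\Delta\Lambda T$, so part (a) matches Theorem 1 at every horizon, up to logarithmic factors. Part (b) identifies the true source of the bias: it cannot be removed at a rate that is independent of both $N$ and the volume.

**Limitations.** Our result concerns information, not computation. Step 2 of TRANSFER is an exhaustive search over the observed keywords, although the rest of the work is linear in $N$. The constants and the power of the logarithm are far from practical. For the daily budget model alone, the right power of $W$ lies between $1/2$ and $3/2$ and remains open.

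## 4 An Extension to Unknown Expected Profits

Consider the daily budget model with the linear profit structure of [18]. We have $\pi_i=\phi_i'\gamma\in[0,Lc_i]$, where the vectors $\phi_i\in\mathbb R^d$ are known, $\|\phi_i\|\le1$, and $\gamma$ is unknown with $\|\gamma\|\le B$. Each paid click on $i$ reveals $\pi_i$ plus independent $\varsigma$-sub-Gaussian noise. The numbers $L$, $B$ and $\varsigma$ are known.

We combine Theorem 1 with the rarely switching optimistic method of [1]. Let $V=I+\sum\phi_i\phi_i'$, where the sum is over all paid clicks so far, and let $\hat\gamma$ be the corresponding ridge estimate. Put $\xi=B+\varsigma\sqrt{\ln\det V+2\ln T}$.

At the start of an *epoch*, let $\bar\pi_i$ be $\phi_i'\hat\gamma+\xi\|\phi_i\|_{V^{-1}}$, clipped to $[0,Lc_i]$. Start COVER AND PROMOTE afresh with profits $\bar\pi$ and horizon $T$. End the epoch after the first period in which $\det V$ exceeds twice its value at the start of the epoch.

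**Theorem 3** *This policy has regret at most $Cd\log(2\Lambda T)\big(\mathcal R_T+(B+\varsigma)\sqrt{\Lambda T}\big)$.*

# Appendix

## A Proofs of Lemmas 1–3

### A.1 Proof of Lemma 1

Until $k$ clicks have been paid for, the balance is at least $1/k$, so every selected ad is shown. This gives (b).

For (a), compare the scans of $uiv$ and $uv$. They agree if $i$ is refused. Otherwise the first gains $\pi_i\le L/k$, and its balance is lower by $c_i\le1/k$. The two scans then make the same decisions until the first refuses a letter that the second accepts. If this happens, their balances are below $1/k$ and $2/k$, so their remaining profits lie in $[0,L/k]$ and $[0,2L/k]$. Hence $|f(uiv)-f(uv)|\le2L/k$. ■

### A.2 Proof of Lemma 2

Partition $Y$ into cells $Y_A\subseteq A$, for $A\in\mathcal D$. Assign each requested draw to $A$ with probability $\lambda(Y_A)/\lambda(Y)$.

Play $A$ repeatedly, cut each period after its $k^{th}$ click, and concatenate the pieces, including the queries that do not match $A$. Each cut depends only on $S$ and on earlier queries, so the result is an i.i.d. stream of queries. Its successive queries in $Y_A$ are observed, and they supply the draws assigned to $A$. The expected length of stream that we need is at most $n\mu\lambda(Y_A)/\lambda(Y_A)=n\mu$.

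Let $x=\mu/(2W)$. The first $\lceil x\rceil-1$ queries of an infinite i.i.d. sequence contain at most $x\Lambda/\mu\le k/2$ clicks in expectation, and thus fewer than $k$ with probability at least $1/2$. By the Paley–Zygmund inequality, $\Pr\{S\ge\mu/2\}\ge1/(4\chi)$. The length of a piece, truncated at $x$, therefore has mean at least $x/(8\chi)$.

The truncated lengths of the pieces that we use sum to at most the needed length plus $x$. By Wald's identity, the expected number of periods is at most $8\chi(n\mu+x)/x\le24\chi Wn$. ■

### A.3 Proof of Lemma 3

Consider exponential weights with rate $b$ on experts $0,1,\dots,m$, with gains $|y_{s,e}|\le2$ and $y_{s,0}=0$. Since $e^x\le1+x+x^2$ for $x\le1$, the usual potential argument shows that its probabilities $q_{s,e}$ satisfy
$$\sum_s\sum_{e\ge1}q_{s,e}(y_{s,e}+4b)\ge\max_e\sum_sy_{s,e}-\frac{\ln(m+1)}b.\tag{2}$$

For each $j$, run a copy with the two gains $0$ and $r_{s,j}$, and let $\alpha_{s,j}$ be the probability of the second. Run one further copy with $m=M$, gains $y_{s,j}=(1-\alpha_{s,j})r_{s,j}+R$, and probabilities $q_{s,j}$. To sample $I$, include each $j$ independently with probability $\alpha_{s,j}$. Then add the expert chosen by the further copy, unless it is 0.

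We have $\Pr\{j\in I\}=\alpha_{s,j}+q_{s,j}(1-\alpha_{s,j})\ge(\alpha_{s,j}+q_{s,j})/2$ and $\Pr\{I\ne\emptyset\}\ge\sum_{j\ge1}q_{s,j}$. So the left side of the lemma is at least
$$\sum_{s,j}\alpha_{s,j}(r_{s,j}+4b)+\sum_{s,j}q_{s,j}(y_{s,j}+4b).$$

Given a nonempty comparison set, pick a member $j^*$. Apply (2) to the further copy with expert $j^*$, and use $y_{s,j^*}+\alpha_{s,j^*}r_{s,j^*}=r_{s,j^*}+R$. Also apply (2) to the copies $j\ne j^*$. For the empty comparison set, use expert 0 in every copy. The total loss is at most $(M\ln2+\ln(M+1))/b\le2M/b$. ■

## B Proof of Theorem 1

*Restatement of Theorem 1, for $\Delta=1$: the regret is at most $C\chi^2\Lambda\sqrt{WT}\log^{19}(2\chi\Lambda T)$.*

The proof rests on Lemma 4, proved in Appendix B.1, and on two further lemmas. The first explains the simulation in Step 3 of TRANSFER.

**Lemma 5** *Sample $S^*$, $\theta$ and the hole as in Step 3(b). Fill each other position independently with the letter $i$ with probability $(\theta z'_i+(1-\theta)z_i)/\mu$. Let $u,v$ be the words before and after the hole. Then*
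$$U(z)-U(z')=E\sum_i(z_i-z_i')\big(f(uiv)-f(uv)\big).$$
*In particular, $|U(z)-U(z')|\le\|z-z'\|_1$, and every gap is at most $\Lambda$.*

**Proof:** Given $S=x$, the expected payoff is multilinear in the distributions of the $x$ positions. Its derivative in $z_i$ is $x/\mu$ times the expected effect of placing $i$ in a uniformly chosen position that is otherwise left empty. Averaging over $x$ produces the law of $S^*$. The derivative is bounded by $x/\mu$, which justifies the interchange. Now integrate along the segment from $z'$ to $z$. ■

The second lemma shows that the uncertainty of $A^*$ contracts. Let $\beta_r$ be the function $\beta$ after $r$ phases, and let $\eta_r=\Lambda(3/4)^r+\epsilon$. In the analysis we let the algorithm complete all its calls, even beyond period $T$.

**Lemma 6** *For $0\le r\le P$, $E[\beta_r(A^*)]\le\eta_r$.*

**Proof:** The case $r=0$ is clear. Assume the claim for some $r<P$. Fix a level $\ell$ in phase $r$, and write $b=b_\ell$. For $X\subseteq Y_\ell$ and $0\le a\le J$, define
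$$F_a(X;\mathcal B)=Kb\,\nu\big(X\cap(\cup\mathcal B)\big)-\sum_{B\in\mathcal B}\big[\mathrm{gap}(B)+a\kappa\beta_r(B)+a\eta_r\big].$$
Let $F_a(X)$ be the maximum over all lists, including the empty one. Then $0\le F_a(X)\le Kb\Lambda$, and $F_a$ is nondecreasing in $X$. Concatenating lists gives, for every $\mathcal A$,
$$F_a(X\setminus\cup\mathcal A)\le F_a(X)-F_a(X;\mathcal A).\tag{3}$$

Suppose that a round changes $X$ to $X'$. We claim that, given the past,
$$E[F_a(X')]\le F_a(X)-\tfrac12F_{a+1}(X)\qquad(0\le a<J).\tag{4}$$
This is trivial if $F_{a+1}(X)=0$. Otherwise a maximizing list for $F_{a+1}(X)$ has a size $M^*$ with $1\le M^*\le Kb\Lambda/\eta_r\le Kb(4/3)^r$. Let $M$ be the largest power of two not exceeding $M^*$. In expectation, a random sublist of size $M$ keeps at least the fraction $M/M^*$ of the coverage and exactly that fraction of the cost. So some list $\mathcal B$ of size $M$ has $F_{a+1}(X;\mathcal B)\ge F_{a+1}(X)/2$.

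The round calls TRANSFER with this $M$ and $a$. By Lemma 4 and $\epsilon\le\eta_r$, its output satisfies
$$E[F_a(X;\mathcal A)]=E[\mathrm{Val}_a(\mathcal A)]-M(Z^*+a\eta_r)\ge F_{a+1}(X;\mathcal B).$$
Together with (3) and monotonicity, this proves (4).

Let $\Psi=\sum_{a<J}2^aF_a$. By (4),
$$E[\Psi(X')]\le\Psi(X)-\tfrac14\sum_{a=1}^J2^aF_a(X)\le\tfrac34\Psi(X)+\tfrac14Kb\Lambda .$$
Initially $\Psi\le2^JKb\Lambda$, and $2^J(3/4)^{3J}\le1$. After $3J$ rounds we therefore have $E[\Psi]\le2Kb\Lambda$, so $E[F_{J-1}(X_\ell)]\le2^{2-J}Kb\Lambda$. Evaluating $F_{J-1}$ at the list $(A^*)$ and using the induction hypothesis gives
$$E[b_\ell\,\nu(A^*\cap X_\ell)]\le\frac{J(\kappa+1)}K\eta_r+2^{2-J}b_\ell\Lambda .$$

Sum over the at most $J$ levels. The first terms total at most $\eta_r/4$, because $K=8J^2\kappa$. The second terms total at most $2^{3-J}b_0\Lambda\le\eta_r/4$. A promotion halves a keyword's coefficient in $\beta$, so
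$$E[\beta_{r+1}(A^*)]=\tfrac12E[\beta_r(A^*)]+\tfrac12\sum_\ell E[b_\ell\,\nu(A^*\cap X_\ell)]\le\tfrac34\eta_r\le\eta_{r+1}.\qquad■$$

**Proof of Theorem 1:** If $T<\chi^2W$, the trivial bound $\Lambda T\le\chi\Lambda\sqrt{WT}$ suffices. Otherwise $\tau\le2\sqrt{T/W}/\chi$.

Consider a call made for level $\ell$ in phase $r$. Apply Lemma 4 with $\mathcal B$ equal to $M$ copies of $A^*$, and then Lemma 6. The output satisfies
$$E[\mathrm{gap}(\mathcal A)]\le Kb_\ell\Lambda+M(J\kappa+1)\eta_r\le CJ^5b_\ell\,\epsilon\tau .$$
Here we used $M\le Kb_\ell(4/3)^r$, $(4/3)^r\le\tau$ and $\Lambda\le\epsilon\tau$.

Since $n_{\ell+1}=2\tau/b_\ell$, the call increases $\sum_\ell n_\ell\,\mathrm{gap}(\mathcal D_\ell)$ by at most $CJ^5\epsilon\tau^2$ in expectation. This sum starts at no more than $2K\tau\Lambda$ and never decreases. There are at most $CJ^5$ calls, so its expectation is always at most $CJ^{10}\epsilon\tau^2$. By (1), all calls together have expected regret at most $C\chi^2WJ^{15}\epsilon\tau^2$.

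By Lemmas 4 and 6, the final set has expected gap at most $\kappa\eta_P+\epsilon\le3\kappa\epsilon$. Gaps are nonnegative, so stopping at period $T$ can only reduce the total. The regret is therefore at most
$$C\chi^2WJ^{15}\epsilon\tau^2+3\kappa\epsilon T\le C\chi\Lambda G^{19}\big(\chi^2W\tau+T/\tau\big)\le C\chi^2\Lambda\sqrt{WT}\,G^{19}.$$
Finally, $G\le C\log(2\chi\Lambda T)$. ■

### B.1 Proof of Lemma 4

We condition on the past throughout. For a level $\ell$, write $Y=Y_\ell$, $b=b_\ell$ and $n=n_\ell$, and let inner products range over $Y$. For $i\in Y$, put
$$\bar g_j(i)=\frac1n\sum_{s=1}^ng_{s,j}(i),\qquad\Phi_c(i)=\max_{I\subseteq\{1,\dots,M\}}\Big[\sum_{j\in I}(\bar g_j(i)-c)+R(i)\mathbf 1(I\ne\emptyset)\Big].$$
The sets $\sigma_j$ may overfit the sample arbitrarily. The next lemma, proved in Appendix B.2, shows that the functions $\Phi_c$ do not.

**Lemma 7** *For every $c\ge0$, $\;E\langle\hat\nu,\Phi_{c+2b}\rangle\le E\langle\nu,\Phi_{c-128Jb}\rangle+CG^3M\chi\Lambda/\tau$.*

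**Proof of Lemma 4:** The ignored levels have total rate at most $\sum_\ell1/n_\ell\le1/\tau$. By Lemma 5, deleting their keywords from $\mathcal B$ lowers $\mathrm{Val}_{a+1}(\mathcal B)$ by at most $2M/\tau$. We may thus remove these keywords from the instance.

*The plan is good on the sample.* Fix a set $B$. A period with rates $\hat\nu\mathbf 1_B$ can be generated as follows: each query picks level $\ell$ with probability $\lambda(Y_\ell)$, picks a uniform index among the $m_\ell$ draws, and keeps that draw if it lies in $B$. If every repeated use of an index is replaced by a new independent draw, the period has rates $\nu\mathbf 1_B$. The expected number of letters deleted or inserted by this replacement is at most
$$2\,E\binom S2\sum_\ell\frac{\lambda(Y_\ell)^2}{m_\ell}\cdot\frac{\nu(Y_\ell)}{\mu\lambda(Y_\ell)}\le\chi\sum_\ell w_\ell\,\nu(Y_\ell)\le\frac{\chi\Lambda}\tau .$$
Hence $E[U(\hat\nu\mathbf 1_B)]\ge U(B)-\chi\Lambda/\tau$. The other terms of $\widehat{\mathrm{Val}}_{a+1}(\mathcal B)$ are linear in $\hat\nu$, and $E[\hat\nu]=\nu$. Deleting unobserved keywords from $\mathcal B$ does not change $\widehat{\mathrm{Val}}_{a+1}$. Therefore
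$$E[\widehat{\mathrm{Val}}_{a+1}(\sigma)]\ge\mathrm{Val}_{a+1}(\mathcal B)-M\chi\Lambda/\tau.\tag{5}$$

*The extension loses little.* Let $z_j^\ell$ equal $\nu\mathbf 1_{A_j}$ on the levels $\ge\ell$ and $\hat\nu\mathbf 1_{\sigma_j}$ on the levels $<\ell$. Let $\Gamma_\ell$ be the sum of three quantities: $\sum_jU(z_j^\ell)$, the linear terms of $\mathrm{Val}_a(\mathcal A)$ from the levels $\ge\ell$, and the linear terms of $\widehat{\mathrm{Val}}_{a+1}(\sigma)$ from the levels $<\ell$. Then $\Gamma_0=\mathrm{Val}_a(\mathcal A)$ and $\Gamma_{P+1}=\widehat{\mathrm{Val}}_{a+1}(\sigma)$. By (5) and $P+1\le G$, it suffices to prove
$$E[\Gamma_{\ell+1}-\Gamma_\ell]\le CG^3M\chi\Lambda/\tau.\tag{6}$$

Fix a step $s$ of level $\ell$ and an index $j$. Condition on everything up to and including Step 3(a). Let $z'$ be $z_j^{\ell+1}$ with its entries on $Y$ replaced by $\nu\mathbf 1_{A_{s,j}}$. For $i\in Y$, put $e_i=\hat\nu_i\mathbf 1(i\in\sigma_j)-\nu_i\mathbf 1(i\in A_{s,j})$. Steps 3(b)–(d) generate $u$ and $v$ exactly as in Lemma 5, so
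$$U(z_j^{\ell+1})-U(z')=E\sum_{i\in Y}e_i\big(f(uiv)-f(uv)\big).$$

We next replace the differences of $f$ by $g_{s,j}$. For every $i\in Y$,
$$e_i\big(f(uiv)-f(uv)\big)\le e_i\,g_{s,j}(i)+2\cdot\mathbf 1(i\in H_s\cap\sigma_j)(\nu_i-\hat\nu_i)_+ .$$
Indeed, equality holds if $i\notin H_s$. If $i\in H_s\setminus\sigma_j$, then $e_i\le0$ and $g_{s,j}(i)=-1$. If $i\in H_s\cap\sigma_j$, then $e_i\ge\hat\nu_i-\nu_i$ and $g_{s,j}(i)=1$.

The conditional probability that $i\in H_s$ is at most $h_i=\min\{1,\chi\nu_i\}$. For $\nu_i>0$,
$$2(\nu_i-\hat\nu_i)-b\hat\nu_i=(2+b)(\nu_i-\hat\nu_i)-b\nu_i\le\frac{3(\nu_i-\hat\nu_i)^2}{b\nu_i}.$$
Since $\mathrm{Var}(\hat\nu_i)\le\nu_i/n$ and $bn=\tau$, removing the conditioning gives
$$E\sum_{i\in\sigma_j\cap Y}2h_i(\nu_i-\hat\nu_i)_+\le b\,E[\hat\nu(\sigma_j\cap Y)]+3\chi\Lambda/\tau .$$

Now sum over $j$, add the linear terms, and average over the uniformly chosen step. The coefficient of $\hat\nu_i$ is at most $\Phi_{(a\kappa+\kappa-1)b}(i)$, as we see by taking $I=\{j:i\in\sigma_j\}$. Thus
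$$E[\Gamma_{\ell+1}-\Gamma_\ell]\le E\langle\hat\nu,\Phi_{(a\kappa+\kappa-1)b}\rangle-E\langle\nu,\Theta\rangle+3M\chi\Lambda/\tau,$$
where
$$\Theta(i)=\frac1n\sum_s\Big[\sum_{j\in I_s(i)}(g_{s,j}(i)-a\kappa b)+R(i)\mathbf 1(I_s(i)\ne\emptyset)\Big].$$

Given the earlier steps, $I_s(i)$ is independent of $(g_{s,j}(i))_j$. The reason is that $I_s(i)$ affects the words only when $i\in H_s$, and in that case $g_{s,j}(i)$ does not use the words. Also $r_{s,j}\in[-2,1]$, because $(a\kappa+8)b\le1$. Lemma 3 therefore gives
$$E[\Theta(i)]\ge E[\Phi_{(a\kappa+8)b}(i)]-2M/\tau .$$

Finally, apply Lemma 7 with $c=(a\kappa+8+128J)b$. We have $c+2b\le(a\kappa+\kappa-1)b$, and $\Phi_c$ is nonincreasing in $c$. This proves (6). ■

### B.2 Proof of Lemma 7

Pair each Step 1 draw from $Y$ with a new independent *ghost* draw, and build $\hat\nu'$ from the ghost draws in the same way as $\hat\nu$. The functions $\Phi_c$ do not depend on the ghost draws, so we may replace $\nu$ by $\hat\nu'$ in the claim.

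Let $\Sigma$ be the set of keywords that occur in some draw of the call or in some ghost draw. Since $n_{\ell'}\le2^J\tau$ for every level, $E|\Sigma|\le6\chi\Lambda2^J\tau$. Let $D=6\chi\Lambda2^J\tau^3$, so that $\ln D\le CG$, and let $\mathcal E$ be the event $|\Sigma|\le D$. Then $\Pr(\mathcal E^c)\le\tau^{-2}$.

We have $\Phi_{c+2b}\le2M$ and $E[\hat\nu(Y)^2]\le2\Lambda^2$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $3M\Lambda/\tau$ to the left side. As $\Phi\ge0$, it remains to prove the claim for $E'[\,\cdot\,]=E[\,\cdot\,\mathbf 1_{\mathcal E}]$.

Let $\mathcal G$ be generated by the unordered pairs and all other draws of the call. Given $\mathcal G$, both $\Sigma$ and $\hat\nu+\hat\nu'$ are fixed, and the orders within the pairs are independent fair signs.

*Functions with short descriptions.* Consider strings over $\Sigma$ and three separator symbols. Suppose that a fixed rule decodes each string $y$ into a function $h_y$ on $Y$. We claim that for every constant $\zeta>0$ and every random string $y$, which may depend on all the data,
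$$E'\langle\hat\nu-\hat\nu',h_y\rangle\le\zeta\,E'\langle\hat\nu+\hat\nu',h_y^2\rangle+\frac{CG\,E'[|y|+1]}{\zeta n}.\tag{7}$$

To see this, let $\Xi_y=\zeta n\big(\langle\hat\nu-\hat\nu',h_y\rangle-\zeta\langle\hat\nu+\hat\nu',h_y^2\rangle\big)$. For fixed $y$, the inequalities $\cosh x\le e^{x^2/2}$, $(x-x')^2\le2x^2+2x'^2$ and $w_\ell\le1/n$ give $E[e^{\Xi_y}\mid\mathcal G]\le1$. On $\mathcal E$, the weights $\omega_y=\frac12(2D+6)^{-|y|}$ sum to at most 1. For every $y$,
$$\Xi_y\le\ln(1/\omega_y)+\ln\sum_{y'}\omega_{y'}e^{\Xi_{y'}}.$$
By Jensen's inequality, the last term has nonpositive conditional mean. This proves (7).

*Approximating $\bar g_j$.* The function $g_{s,j}$ is described by $u$, $v$, $H_s\cap\sigma_j$ and $H_s\setminus\sigma_j$, all of whose letters lie in $\Sigma$. Let $L_j$ be the length of this description, including four separators, averaged over $s$. Since $E[S^*]=\chi\mu$, we have $E|uv|\le2\chi\Lambda$ and $E|H_s|\le\chi\Lambda$. Hence $E[L_j]\le7\chi\Lambda$.

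Let $\delta\in\{1/2,1/4,\dots,b\}$, and work on $\mathcal E$. Average $g_{s,j}$ over $q=\lceil2\ln(8D)/\delta^2\rceil$ independent uniformly random steps. By Hoeffding's inequality, this average is within $\delta$ of $\bar g_j$ on all of $\Sigma\cap Y$ with probability at least $3/4$. By Markov's inequality, its description has length at most $2qL_j$ with probability at least $1/2$. Fix a choice with both properties and subtract $\delta$. We obtain a function $g_j^\delta$, with a description of length at most $CGL_j/\delta^2$, such that
$$\bar g_j-2\delta\le g_j^\delta\le\bar g_j\quad\text{on }\Sigma\cap Y.$$
For $\delta=1$, these inequalities hold with $g_j^1\equiv-1$.

*Chaining.* We can write $\Phi_c=\sum_{j=0}^M\psi_j$, where
$$\psi_j=(\bar g_j-c)_+\quad(j\ge1),\qquad\psi_0=\min\big\{R,\,(R+\max_j\bar g_j-c)_+\big\}.$$
Define $\psi_j^\delta$ by the same formulas with $g^\delta$ in place of $\bar g$, and put $L_0=\sum_{j\ge1}L_j$. On $\Sigma\cap Y$ we have
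$$\max\{0,\psi_j-2\delta\}\le\psi_j^\delta\le\psi_j\qquad\text{and}\qquad\sum_j\psi_j^b\ge\Phi_{c+2b}.$$
The functions $\psi_j^1$ are deterministic, so $E'\langle\hat\nu-\hat\nu',\psi_j^1\rangle=0$.

Fix $j$ and $\delta\in\{1/2,\dots,b\}$. Let $h=\psi_j^\delta-\psi_j^{2\delta}$ and $O=\{h\ne0\}$. On $\Sigma\cap Y$ we have $|h|\le4\delta$ and $O\subseteq\{\psi_j>0\}$. Both $h$ and $\mathbf 1_O$ have descriptions of length at most $CGL_j/\delta^2$. Apply (7) to $h$ with $\zeta=b/\delta^2$:
$$E'\langle\hat\nu-\hat\nu',h\rangle\le16b\,E'[(\hat\nu+\hat\nu')(O)]+CG^2E[L_j]/\tau .$$
Apply (7) to $\mathbf 1_O$ with $\zeta=1/2$, and rearrange:
$$E'[(\hat\nu+\hat\nu')(O)]\le4E'[\hat\nu'(O)]+CG^2E[L_j]/(\delta^2n).$$
Since $b/(\delta^2n)\le1/\tau$, these two inequalities give
$$E'\langle\hat\nu-\hat\nu',h\rangle\le64b\,E'[\hat\nu'(\{\psi_j>0\})]+CG^2E[L_j]/\tau .$$

Sum over $j$ and over the at most $J$ values of $\delta$. Let $I^*(i)$ attain the maximum in $\Phi_c(i)$. It contains every $j\ge1$ with $\psi_j(i)>0$, and it is nonempty if $\psi_0(i)>0$. So at most $2|I^*(i)|$ of the numbers $\psi_j(i)$ are positive, and
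$$E'\langle\hat\nu,\Phi_{c+2b}\rangle\le E'\big\langle\hat\nu',\Phi_c+128Jb\,|I^*|\big\rangle+CG^3M\chi\Lambda/\tau .$$
The lemma follows because $\Phi_c+128Jb\,|I^*|\le\Phi_{c-128Jb}$. ■

## C Proof of Theorem 2

Both parts use standard change-of-measure arguments.

**Part (a).** By scaling, let $\Delta=1$. Take $m=\lfloor\Lambda/2\rfloor$ pairs of keywords, $S$ Poisson with mean $4m$, and $\mu\lambda_i=2$ for every $i$. Let
$$\delta=\tfrac14\min\Big\{1,\sqrt{\max\{1,m/k\}/T}\Big\}.$$
Independently in each pair, a uniformly chosen *good* keyword has $p_i=1/2$, and the other has $p_i=(1-\delta)/2$. Let $f$ count the pairs of which exactly one member occurs in the word.

Keywords occur independently, with probability $x=1-e^{-1}$ if good and $y=1-e^{-(1-\delta)}$ otherwise. The four possible selections within a pair earn $x$, $y$, $x-y(2x-1)$ and $0$. We have $x-y\ge\delta/e$ and $y(2x-1)>0.13>\delta/e$. So every selection other than the good keyword alone loses at least $\delta/e$.

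Exchanging the roles within one pair changes the law of an observed click bit of that pair by a Kullback–Leibler divergence of at most $16\delta^2/15$. Since all $p_i\ge3/8$, we observe at most $\min\{4m,8k/3\}$ click bits per period in expectation. The divergence between the two histories, averaged over pairs and instances, is thus at most
$$\tfrac{16}{15}\delta^2\cdot4T\min\{1,k/m\}\le\tfrac4{15}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is below $0.37$. In every period, the expected fraction of pairs with a wrong selection is therefore at least $(1-0.37)/2>0.3$. The average regret is at least $0.3\,mT\delta/e$, and $m\ge\Lambda/4$ gives the claim.

**Part (b).** Let $m=\lfloor(\Lambda-1)/5\rfloor\ge2$ and $\delta=\min\{1,\sqrt{m/T}\}$. All costs equal 1, and $S$ is Poisson with mean $2+10m$. Keyword 0 has profit 1 and $\mu\lambda_0=2$. Keywords $1,\dots,m$ have profit $2/3$ and $\mu\lambda_i=10$. In the null instance, all clickthru rates are $1/2$. In instance $i\in\{1,\dots,m\}$, we lower $p_i$ to $1/2-\delta/10$, so that $\nu_i=5-\delta$.

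A set without keyword 0 earns at most $2/3$. A set consisting of keyword 0 and other keywords of total rate $x$ earns
$$v(x)=\Big(\frac23+\frac1{3(1+x)}\Big)\big(1-e^{-1-x}\big).$$
We have $v(0)<0.64$, $v(5)>0.72$, and $v(x)\le0.7$ for $x\ge9$. On $[4,5]$,
$$v'(x)\le-\frac{1-e^{-5}}{108}+\frac{11}{15}e^{-5}<-\frac1{250}.$$
In instance $i$, every set other than $\{0,i\}$ therefore loses at least $\delta/250$.

In the null instance, at most two ads are shown per period in expectation. Each impression of keyword $i$ contributes divergence $-\frac12\ln(1-\delta^2/25)\le\delta^2/48$. The divergence from the null instance to instance $i$, averaged over $i$, is thus at most $2T\delta^2/(48m)\le1/24$. The average total variation distance is below $0.15$. On average over $i$, the set $\{0,i\}$ is played in at most a fraction $1/m+0.15\le0.65$ of the periods of instance $i$. The average regret is at least $0.35\,T\delta/250$. ■

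## D Proof of Theorem 3

We use three facts from [1] (Theorem 2 and Lemmas 11 and 12).

(i) With probability at least $1-1/T$, $\|\hat\gamma-\gamma\|_V\le\xi$ at all times.

(ii) Let $\Omega$ be the final value of $\ln\det V$. The sum of $\|\phi_i\|^2_{V^{-1}}$ over the paid clicks, with $V$ taken just before each click, is at most $2\Omega$.

(iii) If $V'\succeq V\succ0$ and $\det V'\le2\det V$, then $\|\phi\|_{V^{-1}}\le\sqrt2\,\|\phi\|_{V'^{-1}}$ for every $\phi$.

Let $n$ be the total number of paid clicks. Then $E[n]\le\Lambda T$ and $\Omega\le d\ln(1+n)$. There are at most $1+\Omega/\ln2$ epochs.

Call a period *valid* if the inequality in (i) held at the start of its epoch. This is determined before the period begins. Each gap is at most $L$, so invalid periods contribute at most $L$ to the regret. In a valid period,
$$0\le\bar\pi_i-\pi_i\le2\xi\|\phi_i\|_{V^{-1}}\quad\text{for all }i,$$
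with $\xi$ and $V$ taken at the start of the epoch.

The clicks that the budget accepts do not depend on the profits. Hence the gap of a valid period is at most its gap under $\bar\pi$, plus the conditional expectation of $\sum(\bar\pi_i-\pi_i)$ over its paid clicks.

By Corollary 1, the gaps under $\bar\pi$ contribute at most $\mathcal R_T$ per epoch, conditionally on the start of the epoch. For the second term, the last period of each epoch contributes at most $L$. By (ii), (iii) and the Cauchy–Schwarz inequality, the remaining valid periods together contribute at most
$$4\big(B+\varsigma\sqrt{\Omega+2\ln T}\big)\sqrt{n\Omega}.$$
The function $\ln^2(e+x)$ is concave for $x\ge0$, so $E[\Omega^2]\le d^2\ln^2(e+\Lambda T)$. Taking expectations, applying the Cauchy–Schwarz inequality once more, and using $L\le C\mathcal R_T$ gives the stated bound. ■
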